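\documentclass[12pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On Parity and Random Initialization for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parity is the standard example of a function that neural networks fail to learn from a random initialization, and explaining this failure is a known open problem. We prove that the failure is not inevitable. A $\ReLU$ network with one hidden layer, i.i.d.\ Gaussian hidden weights and no hidden biases learns the parity of $n$ bits exactly and in polynomial time, for every large even $n$. The algorithm is plain mini-batch SGD on the hinge loss, with a single drop of the step size. At initialization, the labels contribute an exponentially small signal. The proof shows that an oscillation of the output bias pushes the weights of each hidden neuron towards a common absolute value, and that the resulting neurons do detect parity.
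\end{abstract}

\maketitle

\section{Introduction}

How much must a neural network know about its target before training begins? The parity function
$$\chi(x)=x_1x_2\cdots x_n,\qquad x\in X=\{\pm1\}^n,$$
is a basic test case. Nachum and Yehudayoff~\cite{NY} proved that SGD learns parity, and every other symmetric function, when all the weights entering a hidden neuron are initially equal. With random initial weights their networks failed, and they asked why polynomially many samples do not suffice in that case.

Later work supported the belief behind this question. Weights drawn from $\{\pm1\}$ suffice for learning parity~\cite{AB,ACHK}, but such weights already have the equal magnitudes that parity calls for. A neuron with Gaussian weights has exponentially small correlation with parity, and for the \emph{linear} loss this leads to exponential lower bounds for noisy gradient descent~\cite{ACHK,SS}. For the hinge loss, which is the loss used in~\cite{NY}, the problem remained open.

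We show that for the hinge loss no general lower bound of this kind holds. Consider the network and the loss
$$N(x)=b+\sum_{i=1}^m M_i\ReLU(W_i\cdot x),\qquad \max\{0,\ \beta-\chi(x)N(x)\}.$$

\begin{theorem}\label{main}
There is a constant $C$ with the following property. For every even $n\ge C$ there are a width $m$, a batch size $B$, times $T\le T^*$, a scale $\sigma$, a confidence parameter $\beta$ and step sizes $h_1>h_2$, all between $n^{-C}$ and $n^C$, for which the following holds.

Draw the entries of $W$ from $\mathcal N(0,\sigma^2)$, and draw $M_1,\dots,M_m,b$ uniformly from $\{\pm1/m\}$, all independently. Train all the parameters by SGD on fresh batches of $B$ uniform examples, with step size $h_1$ in the first $T=O(n\log n)$ steps and $h_2$ afterwards. Then, with probability at least $1-1/n$, the network $N_t$ after $t$ steps satisfies
$$\sign N_t(x)=\chi(x)\qquad\text{for all }x\in X\text{ and all }t\ge T^*.$$
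\end{theorem}

The algorithm uses no injected noise, weight decay, normalization or layer-wise training. The initialization is invariant under rotations, so it holds no information about the axes of the cube. Since there are no hidden biases, a small $\sigma$ does not bring the neurons any closer to symmetric ones. Their directions are uniformly random, and each step turns a typical neuron by an angle of only about $1/n$. As far as we know, this is the first proof that a standard network learns the full parity from Gaussian hidden weights.

The theorem is consistent with the experiments in~\cite{NY}, which use inputs in $\{0,1\}^n$, trained hidden biases and batches of size one. We use the $\pm1$ encoding of~\cite{AB,ACHK,SS}, our polynomials have very large degree, and the time of the drop is tuned. The restriction to even $n$ is forced by the architecture: $N(x)-N(-x)$ is linear, so for odd $n\geq3$ no choice of weights computes parity.

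The idea of the proof is as follows. With step size $h_1$, the output bias jumps over zero at every step, and so the network alternates between misclassifying one class and misclassifying the other. Each hidden neuron $w$ then takes alternating ascent and descent steps on
$$\E_x|w\cdot x|\approx\sqrt{2/\pi}\;\|w\|\Big(1+\frac{\sum_j w_j^4}{12\|w\|^4}\Big).$$
For Gaussian inputs the quartic term would be absent, and the two steps would cancel. On the cube they leave a drift of relative size $1/n$, which shrinks the large coordinates of $w$ and enlarges the small ones. After $\Theta(n\log n)$ steps, $w$ is close enough to a multiple of a sign vector to have inverse polynomial correlation with parity. By symmetry, a wide hidden layer computes a function close to $\tau+\gamma\chi$ for constants $\tau,\gamma$, and we prove that $\gamma$ is now positive and inverse polynomial. The small step size is needed only to let the output bias cancel the constant term.

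Two points take most of the work. The first is the sign of $\gamma$, since the correlation of a single neuron with parity has a random sign. The second is that the approximation above fails when $w$ is close to a multiple of an integer vector, so the neurons must be shown to avoid such points at all scales.

\subsection{Background}

Statistical query bounds~\cite{Kearns} and their versions for gradient methods~\cite{SSS,AS} show that an \emph{unknown} parity is hard to learn. They say nothing about a fixed function. Abbe and Boix-Adser\`a~\cite{AB} obtained lower bounds for fixed functions from the symmetries of training, and left the full parity open.

The closest works are by Abbe, Cornacchia, H\k{a}z{\l}a and Kougang-Yombi~\cite{ACHK} and by Shoshani and Shamir~\cite{SS}. Both prove that noisy gradient descent with the linear loss fails to learn the full parity from a Gaussian initialization, for $\ReLU$ networks with one hidden layer and hidden biases. The paper~\cite{SS} also treats a single neuron with the square loss. The paper~\cite{ACHK} also proves that learning succeeds from $\pm1$ weights, even when they are perturbed by noise of standard deviation $O(1/n)$. Barzilai and Shamir~\cite{BS} gave lower bounds for SGD without injected noise, for targets that depend on a few directions. In the positive direction, specially designed networks can simulate arbitrary learning algorithms~\cite{AS}, and standard networks learn sparse parities~\cite{Barak}.

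Oscillations of gradient descent are studied under the name ``edge of stability''~\cite{Cohen}. It is known that a fast oscillation induces a slow drift~\cite{ALP,DNL}, and our mechanism is an instance of this principle. Recovering the axes of a cube from fourth moments is a classical idea of independent component analysis~\cite{FJK,NR}. Bounding a characteristic function by a distance to a lattice is standard in Littlewood--Offord theory~\cite{RV}.

\section{Representations}

This section describes how random neurons represent parity, and how a single neuron interacts with the cube.

Throughout, $K$ is a sufficiently large integer constant, and $n$ is even and large in terms of $K$. The letters $c,C$ and the notation $O(\cdot)$, $\asymp$ refer to positive constants that do \emph{not} depend on $K$. The notation $\tO(\cdot)$ hides powers of $\ln n$, and $o(1)$ refers to $n\to\infty$ with $K$ fixed. We write $\hat w=w/\|w\|$, apply scalar functions to vectors coordinatewise, and denote a standard Gaussian variable by $\zeta$. Set
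$$L=\ln n,\qquad \ell=K^4L/n,\qquad \Lambda=n^{1/4},\qquad \nu=n^{-3\sqrt K}.$$

\subsection{Symmetry}

\begin{lemma}\label{sym}
Let $(a,w)\in\{\pm1\}\times\R^n$ be random and integrable. Suppose that flipping the signs of any two coordinates of $w$ preserves the law of $(a,w)$. Then, for a constant $\tau$ and all $x\in X$,
$$\E[a\ReLU(w\cdot x)]=\tau+\gamma\chi(x),\qquad\text{where}\quad \gamma=\tfrac12\E\big[a\,\E_x[\chi(x)|w\cdot x|]\big].$$
\end{lemma}

\begin{proof}
The left side does not change when two coordinates of $x$ are flipped, so it depends only on $\chi(x)$. The formula for $\gamma$ follows from $\ReLU(z)=(z+|z|)/2$.
\end{proof}

\subsection{Frequencies}

For $\Theta>0$ let
$$|z|_\Theta=\frac2\pi\int_0^\Theta\frac{1-\cos\theta z}{\theta^2}\,d\theta,\qquad \sign_\Theta(z)=\frac{d}{dz}|z|_\Theta=\frac2\pi\int_0^\Theta\frac{\sin\theta z}{\theta}\,d\theta.$$
Then $|z|_\infty=|z|$, $|\sign_\Theta(z)|\le1.2$ and $|\sign_\Theta(z)-\sign(z)|\le C/(\Theta|z|)$. Define
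\begin{align*}
F(w)&=\E_x|w\cdot x|_\Lambda=\frac2\pi\int_0^\Lambda\Big(1-\prod_j\cos\theta w_j\Big)\frac{d\theta}{\theta^2},\\
P(w)&=\E_x\big[\chi(x)|w\cdot x|_\Lambda\big]=(-1)^{n/2+1}\frac2\pi\int_0^\Lambda\prod_j\sin\theta w_j\;\frac{d\theta}{\theta^2}.
\end{align*}
These functions are smooth, and their derivatives of orders one to three are bounded by $n^C$ everywhere. Flipping one coordinate of $w$ preserves $F$ and negates $P$. Let
$$D(\theta,w)=\sum_j\dist\big(\theta w_j,\tfrac\pi2\Z\big)^2.$$
Since $|\cos z|\le e^{-\dist(z,\pi\Z)^2/2}$, for every $I\subseteq[n]$ we have
\begin{equation}\label{prod}
\prod_{j\in I}|\sin\theta w_j|\prod_{j\notin I}|\cos\theta w_j|\le e^{-D(\theta,w)/2}.
\end{equation}
Call $w$ \emph{regular} if $\sqrt n/2\le\|w\|\le2\sqrt n$, $\|w\|_\infty\le L^2$, and $D(\theta,w)\ge K^{2/3}L$ for all $\theta\in[n^{-1/3},\Lambda]$.

\begin{lemma}\label{reg}
Let $w$ be regular, $r=\|w\|$ and $U=\|w\|_\infty$. There is a smooth odd function $\psi(z)=\alpha_0z+\alpha_1z^3/3+\psi_*(z)$ on $[-L^2,L^2]$ with
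$$\alpha_k=\sqrt{2/\pi}\;r^{-2k-1}\big(1+O(U^2/n)\big)\quad(k=0,1),\qquad \psi_*'(z)=O(n^{-5/2}z^4),$$
such that $\nabla F(w)-\psi(w)$, $\nabla P(w)$ and $\nabla^2P(w)$ have norm at most $\nu/n$. In addition,
$$\hat w\cdot\nabla F(w)=\sqrt{2/\pi}\Big(1+\tfrac1{12}\sum_j\hat w_j^4\Big)+\tO(n^{-2}),$$
and $\nabla^2F(w)-\diag(\psi'(w))+\alpha_0\hat w\hat w^\top$ has trace norm $O(U^2n^{-3/2})$.
\end{lemma}

\begin{proof}
Let $\theta_0=n^{-1/3}$. By~\eqref{prod}, the frequencies $\theta\ge\theta_0$ contribute at most $n^{C-K^{2/3}/2}$ to the gradients and Hessians of $F$ and $P$. For $\theta\le\theta_0$, the derivatives of the integrand of $P$ contain at least $n-2$ sines, each at most $\theta L^2$. This proves the claims about $P$.

For $\theta\le\theta_0$, the expansion of $\ln\cos$ gives
$$\Pi(\theta):=\prod_j\cos\theta w_j=e^{-\theta^2r^2/2}\Big(1-\frac{\theta^4}{12}\sum_jw_j^4+\tO(n\theta^6+n^2\theta^8)\Big).$$
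Define
$$\psi(z)=\frac2\pi\int_0^{\theta_0}\frac{\tan\theta z}{\theta}\Pi(\theta)\,d\theta,\qquad\alpha_k=\frac2\pi\int_0^{\theta_0}\theta^{2k}\Pi(\theta)\,d\theta.$$
Gaussian integration gives the stated values of $\alpha_0$ and $\alpha_1$, the bound $\alpha_2=O(n^{-5/2})$, and the finer estimate $\alpha_0r=\sqrt{2/\pi}\,(1-\frac14\sum_j\hat w_j^4)+\tO(n^{-2})$. The frequencies below $\theta_0$ contribute exactly $\psi(w)$ to $\nabla F$, and exactly
$$\diag(\psi'(w))-\frac2\pi\int_0^{\theta_0}\tan(\theta w)\tan(\theta w)^\top\Pi(\theta)\,d\theta$$
to $\nabla^2F$. The remaining claims follow from $\tan z=z+z^3/3+O(z^5)$ and its derivative. For the last claim, note that $\|\tan(\theta w)-\theta w\|=O(\theta^3U^2r)$.
\end{proof}

\subsection{Flattened Vectors}

Call $g\in\R^n$ \emph{typical} if the following hold.
\begin{itemize}
\item[(a)] $\|g\|_\infty\le L$.
\item[(b)] The empirical distribution function of the numbers $|g_j|$ is uniformly within $L/\sqrt n$ of the distribution function of $|\zeta|$.
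\item[(c)] Every interval $I\subseteq[0,3]$ of length $|I|\ge K\ell/2$ contains between $n|I|/1000$ and $10n|I|$ of the numbers $|g_j|$.
\end{itemize}
A standard Gaussian vector is typical with probability at least $1-n^{-cK^5}$. For (b), use the Dvoretzky--Kiefer--Wolfowitz inequality. For (c), apply the Chernoff bound to a partition of $[0,3]$ into intervals of length about $K\ell/8$.

Let $g$ be typical and $0\le\lambda\le\ell^{-2}$. A vector $w$ with $0.9\sqrt n\le\|w\|\le1.1\sqrt n$ is a \emph{$\lambda$-flattening} of $g$ if $w=\Phi(g')$, where $\|g'-g\|_\infty\le n^{-2\sqrt K}$ and $\Phi$ is a smooth odd function on $[-3L,3L]$ that satisfies
\begin{equation}\label{profile}
\Phi'(z)=\frac{(1\pm n^{-1/3})Z}{(1+\lambda z^2)^{3/2}}\qquad\text{for some }Z\text{ with }\ \frac12\le\frac Z{\sqrt{1+\lambda}}\le2.
\end{equation}
Integration gives $\Phi(z)=(1\pm n^{-1/3})Zz/\sqrt{1+\lambda z^2}$. Thus the coordinates with $|g_j|\gg\lambda^{-1/2}$ have nearly equal magnitudes in $w$. Also $|\Phi(z)|\le3\max\{1,|z|\}$ and $\|w\|_\infty^2\le C(1+1/\lambda)$.

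\begin{lemma}\label{spread}
Let $w$ be a $\lambda$-flattening of a typical $g$, and let $n^{-1/3}\le\theta\le(1+\lambda)\Lambda$. Then:
\begin{itemize}
\item[(i)] $D(\theta,w)\ge cKL$.
\item[(ii)] $D(\theta,w)\ge cK^5L$, unless $1/10\le\theta\le K^2\ell^2(1+\lambda)$.
\item[(iii)] $D(\theta,w)\ge n^{1/8}$ if $\theta\ge\Lambda$.
\end{itemize}
In particular, every vector within distance $1/\Lambda$ of $w$ is regular.
\end{lemma}

\begin{proof}
At least $cn$ coordinates have $1\le|g_j|\le2$, and hence $1/3\le|w_j|\le7$. So for $\theta\le1/10$ we have $D\ge cn\theta^2\ge cn^{1/3}$.

Let $\theta\ge1/10$ and $z_0=(1+\lambda)^{-1/2}\ge\ell/2$. Take $z\in[z_0,1]$ and $\eps\in[K\ell,z/3]$, and put $\vartheta=\theta\eps z_0^2/z^3$. On $[z,2z]$ we have $\Phi'\asymp z_0^2/z^3$. Hence $\theta\Phi$ maps any point of $[z,z+\eps]$ and any point of $[z+2\eps,z+3\eps]$ to points whose distance lies in $[c\vartheta,C\vartheta]$. If $\vartheta$ is at most a small constant $c_1$, then the entire image of one of the two intervals is at distance at least $c\vartheta/2$ from $\frac\pi2\Z$. By (c),
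$$D(\theta,w)\ge cn\eps\vartheta^2.$$
Let $z_1=C_1z_0\sqrt\theta$, where $C_1\geq4$ is a large constant. There are three cases.
\begin{itemize}
\item[--] If $z_1<3K\ell$, then $\theta\le K^2\ell^2(1+\lambda)\le2K^2$. Take $z=3\eps=3K\ell$. Then $c/K^2\le\vartheta\le c_1$, so $D\ge cKL$.
\item[--] If $3K\ell\le z_1\le1$, take $z=3\eps=z_1$. Then $\vartheta$ is a small constant, so $D\ge cnz_1\ge cK^4L\max\{K,\sqrt\theta\}$.
\item[--] If $z_1>1$, take $z=1$ and $\eps=\min\{1/3,\,c_1/(\theta z_0^2)\}\ge c_1/\Lambda$. Then $c\le\vartheta\le c_1$, so $D\ge cn^{3/4}$.
\end{itemize}
The last claim of the lemma holds because $\sqrt{D(\theta,\cdot)}$ is $\theta$-Lipschitz.
\end{proof}

\section{Training and Generalization}

We first reduce SGD to the motion of a single neuron. We then analyze an idealized version of this motion, and finally show that SGD follows it.

\subsection{Specifications}

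Set $\delta=1/100$, $\eta=\delta\sqrt{\pi n/2}$ and
$$m=n^{2K^5},\quad B=m^{3/2},\quad\sigma=m^{-3/2},\quad h_1=4\eta/\sqrt m,\quad h_2=\beta=\sigma n^{-K^{9/2}}.$$
Let $\cI(\lambda)=\E\ln(1+\lambda\zeta^2)$. For $\lambda\geq0$,
\begin{equation}\label{clock}
0.3\le(1+\lambda)\cI'(\lambda)\le1,\qquad|\cI''(\lambda)|\le C(1+\lambda)^{-2},
\end{equation}
and $\cI(\lambda)-\ln\lambda$ converges as $\lambda\to\infty$. For $s=\pm1$ let $\omega_s=\delta^2/(3(1+s\delta))$. Let $T$ be the largest even integer with $\omega_{-1}T/n\le\cI(\ell^{-2})$, so that $T\asymp nL$. Let $T^*=T+\lceil6/(m\beta)\rceil$.

We use the rescaled weights $w_i=W_i/\sigma$ and $a_i=mM_i$. Thus
$$N=b+\sigma H,\qquad H(x)=\frac1m\sum_ia_i\ReLU(w_i\cdot x).$$
Initially, $w_i=g_i$ is a standard Gaussian vector and $a_i=\pm1$. An example in the batch is \emph{active} if $\chi(x)N(x)<\beta$. With sums over the active examples, a step of size $h$ is
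\begin{equation}\label{sgd}
\begin{gathered}
\Delta w_i=\frac{h\sqrt m\,a_i}{B}\sum\chi(x)\1_{w_i\cdot x>0}\,x,\qquad
\Delta a_i=\frac{h}{\sqrt m\,B}\sum\chi(x)\ReLU(w_i\cdot x),\\
\Delta b=\frac hB\sum\chi(x).
\end{gathered}
\end{equation}
We condition on the initial output bias and assume that $b_0=1/m$. The other case is the same, with the roles of the two labels exchanged.

\subsection{Oscillation}

Let $y_t=(-1)^{t+1}$. The \emph{forced process} is obtained from~\eqref{sgd}, for $t<T$, by declaring the active examples at step $t$ to be those with label $y_t$. In this process, a neuron depends only on its own initial weights and on the batches.

\begin{lemma}\label{forced}
In the forced process, if $\|g_i\|\le n$ then $\|w_{i,t}\|\le n^3$ and $|a_{i,t}-a_{i,0}|\le n^6/m$ for all $t\le T$. With probability at least $1-e^{-n}$, SGD coincides with the forced process up to time $T$, all $\|g_i\|\le n$, and $b_T=(1+o(1))/m$.
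\end{lemma}

\begin{proof}
While the two bounds hold, a step moves $w_i$ by at most $n$ and $a_i$ by at most $n^4/m$. The first claim follows by induction.

With probability at least $1-e^{-n}$, all $\|g_i\|\le n$, and in each of the $T$ batches the fraction of each label is $1/2\pm\sqrt{n/B}$. Note that $h_1T\sqrt{n/B}=o(1/m)$. So in the forced process, $b_t=(1+o(1))/m$ for even $t$ and $b_t=-(1+o(1))h_1/2$ for odd $t$. Also $\beta+\sigma|H_t(x)|=o(1/m)$ for all $x$. Therefore $N_t>\beta$ on all of $X$ for even $t$, and $N_t<-\beta$ on all of $X$ for odd $t$. The examples that were declared active are thus exactly the active ones.
\end{proof}

Since $n$ is even, $\chi(-x)=\chi(x)$. Pairing $x$ with $-x$ shows that the vector $Y=4\cdot\1_{\chi(x)=y_t}\1_{w\cdot x>0}\,x$ satisfies
\begin{equation}\label{moments}
\E Y=\E[\sign(w\cdot x)\,x\mid\chi(x)=y_t],\qquad\|\E YY^\top-4I\|\le8n\Pr(w\cdot x=0).
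\end{equation}
A step of the forced process adds to $w$ the average of $B$ independent copies of $\eta ay_tY$. Replacing $\sign$ by $\sign_\Lambda$ in $\E Y$ gives
$$G_t(w)=\nabla F(w)+y_t\nabla P(w),\qquad\text{with }\|G_t(w)\|\le1.2.$$

\subsection{Flattening the Hidden Layer}

For $s\in\{\pm1\}$ and $\rho\in[-1,1]$, let $s_t=(-1)^ts$ and
$$\Psi_t(v)=v+\eta s_t\nabla F(v)+\eta\rho\nabla P(v).$$
A neuron with initial output weight $a$ corresponds to $s=-a$ and $\rho=a$, because then $\Psi_t(v)=v+\eta ay_tG_t(v)$. An \emph{orbit} from $g$ is a sequence with $v_0=g$ and $\|v_{t+1}-\Psi_t(v_t)\|\le\nu$ for all $t<T$. It is \emph{exact} if $v_{t+1}=\Psi_t(v_t)$. Define $\lambda_t\in[0,\ell^{-2}]$ by
$$\cI(\lambda_t)=\omega_st/n.$$

\begin{lemma}\label{flat}
In every orbit from a typical $g$, the vector $v_t$ is a $\lambda_t$-flattening of $g$ for all $t\le T$. The Jacobian matrices $J_t$ of $\Psi_t$ at $v_t$ satisfy
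$$\|J_t-I\|\le2\delta,\qquad\|J_{t+1}J_t-I\|=O(\|v_t\|_\infty^2/n),\qquad\|J_tJ_{t-1}\cdots J_{t'}\|\le n^C.$$
\end{lemma}

\begin{proof}
Let $r_k=\|v_k\|$ and $U_k=\|v_k\|_\infty$. When $v_k$ is regular, take $\psi$ and $\alpha_0$ from Lemma~\ref{reg} at $v_k$, and put $\phi_k(z)=z+\eta s_k\psi(z)$ and $d_k=\eta s_k\alpha_0$. Then $\|v_{k+1}-\phi_k(v_k)\|\le2\nu$. For $|z|\le L^2$,
\begin{equation}\label{phi}
\begin{aligned}
\phi_k(z)&=(1+d_k)\,z\,\big(1+\kappa_kz^2+\tO(n^{-2})\big),\\
\phi_k'(z)&=(1+d_k)\big(1+3\kappa_kz^2+\tO(n^{-2})\big),
\end{aligned}
\qquad\text{where}\quad\kappa_k=\frac{d_k}{3(1+d_k)r_k^2}.
\end{equation}
We prove by induction that $v_t$ is a $\lambda_t$-flattening with
$$\Phi_t=\phi_{t-1}\circ\dots\circ\phi_0,\qquad Z_t=\prod_{k<t}(1+d_k),\qquad\|g'-g\|_\infty\le tn^3\nu.$$
This holds for $t=0$, since $r_0=\sqrt n+\tO(1)$ by (a) and (b). Assume it for all $k<t$. Then these $v_k$ are regular by Lemma~\ref{spread}, and $|\Phi_k|\le9L$.

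\emph{The norm.} Up to the error $2\nu$, step $k$ multiplies every coordinate by $1+d_k+O(U_k^2/n)$. Hence
\begin{equation}\label{turn}
r_{k+1}/r_k=1+d_k+O(U_k^2/n),\qquad\|\hat v_{k+1}-\hat v_k\|=O(U_k^2/n),
\end{equation}
and the step changes $\sum_j\hat v_{k,j}^4$ by $\tO(n^{-2})$. The part of the step orthogonal to $v_k$ has norm $\tO(n^{-1/2})$. So by Lemma~\ref{reg},
$$r_{k+1}=r_k+s_k\delta\sqrt n\Big(1+\tfrac1{12}\sum_j\hat v_{k,j}^4\Big)+\tO(n^{-3/2}).$$
The signs $s_k$ alternate, and so
\begin{equation}\label{two}
r_{k+2}=r_k+\tO(n^{-3/2}).
\end{equation}
Therefore, up to $\tO(n^{-1/2})$, the pair $(r_k/\sqrt n,\,d_k)$ equals $(1,\,s\delta)$ for even $k$ and $(1+s\delta,\,-s\delta/(1+s\delta))$ for odd $k$.

\emph{The profile.} Let $\tilde\lambda_k=-2\sum_{i<k}\kappa_iZ_i^2$. By~\eqref{turn}, one step changes $Z_k/r_k$ by a factor $1+\tO(1/n)$. Since $\frac{s\delta}{1+s\delta}-s\delta=-3\omega_s$, for even $k\le t-2$ we get
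\begin{equation}\label{drift}
\tilde\lambda_{k+2}-\tilde\lambda_k=2\omega_s(Z_k/r_k)^2\big(1+\tO(n^{-1/2})\big)>0.
\end{equation}
Fix $0<z\le3L$ and let $R_k=Z_k^2/\Phi_k(z)^2$. By~\eqref{phi},
$$R_{k+1}=R_k-2\kappa_kZ_k^2+\tO(n^{-2})R_k,\qquad\kappa_kZ_k^2=\tO(1/n)R_k.$$
By~\eqref{drift}, $R_{k+2}\ge(1-\tO(n^{-2}))R_k$ for even $k$. So $R_k\le2R_t$ for all $k\le t$, and summing gives $R_t=(z^{-2}+\tilde\lambda_t)(1+\tO(1/n))$. Equation~\eqref{phi} also gives $\phi_k'(z)=(1+d_k)^{-2}(\phi_k(z)/z)^3(1+\tO(n^{-2}))$. The product in the chain rule telescopes, and
\begin{equation}\label{tele}
\Phi_t'(z)=\frac{\Phi_t(z)^3}{Z_t^2z^3}\big(1+\tO(1/n)\big)=\frac{Z_t\big(1+\tO(1/n)\big)}{(1+\tilde\lambda_tz^2)^{3/2}}.
\end{equation}
Since $\Phi_t'\ge\Phi_{t-1}'/2\ge2n^{-3}$, the error $2\nu$ of the last step is absorbed by moving each $g_j'$ by at most $n^3\nu$.

\emph{The speed.} For $\lambda\ge0$, the function $z^2/(1+\lambda z^2)$ is increasing on $[0,\infty)$ and is at most $\max\{1,z^2\}/(1+\lambda)$. So (a), (b) and the formula for $R_k$ give, for even $k\le t$,
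$$r_k^2=nZ_k^2\,\cI'(\tilde\lambda_k)\big(1+\tO(n^{-1/2})\big).$$
By~\eqref{clock} and~\eqref{drift}, each pair of steps increases $\cI(\tilde\lambda_k)$ by $2\omega_s/n+\tO(n^{-3/2})$. Hence, for even $k\le t$,
$$1+\tilde\lambda_k=(1+\lambda_k)\big(1+\tO(n^{-1/2})\big),\qquad0.99\le Z_k^2/(1+\lambda_k)\le3.4.$$
One more step changes $1+\tilde\lambda_k$ and $1+\lambda_k$ by factors $1+O(1/n)$, and changes $Z_k$ by a factor $1\pm2\delta$. Finally, $(1+\lambda)z^2\le9L^2(1+\lambda z^2)$ for $|z|\le3L$. So replacing $\tilde\lambda_t$ by $\lambda_t$ in~\eqref{tele} costs a factor $1+\tO(n^{-1/2})$. This gives~\eqref{profile} and completes the induction.

\emph{The Jacobians.} By Lemma~\ref{reg},
\begin{equation}\label{jac}
J_k=\diag(\phi_k'(v_k))-d_k\hat v_k\hat v_k^\top+E_k,\qquad\text{where $E_k$ has trace norm }O(U_k^2/n).
\end{equation}
So, up to $O(U_k^2/n)$ in operator norm, $J_k$ fixes $\hat v_k$ and multiplies its orthogonal complement by $1+d_k$. By~\eqref{turn} and~\eqref{two}, $(1+d_k)(1+d_{k+1})=1+O(U_k^2/n)$. This proves the first two bounds. Since $\lambda_k\ge\cI(\lambda_k)\ge ck/n$, we have $U_k^2\le C(1+n/k)$ for $k\geq1$. Hence $\sum_{k\le T}U_k^2/n=O(L)$, which proves the third bound.
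\end{proof}

\subsection{Margins}

The next lemma shows that the flattened neurons are correlated with parity, and that on average the correlation has the correct sign. In this subsection $g$ is standard Gaussian, $(v_t)$ is the exact orbit from $g$, and $\E'$ is the expectation restricted to the event that $g$ is typical. Let
$$Q_s(\rho)=\E'P(v_T).$$

\begin{lemma}\label{margin}
The functions $Q_s$ are odd, $|Q_{+1}(1)|\le n^{-cK^5}$, and $Q_{-1}(1)\ge n^{-CK^4}$.
\end{lemma}

\begin{proof}
Flipping one coordinate of $g$ and negating $\rho$ flips the same coordinate of $v_T$. So $Q_s$ is odd, and it suffices to prove the two bounds for $Q_s'(\rho)$, uniformly in $\rho$. With $p_t=\nabla P(v_t)$, the chain rule gives
\begin{equation}\label{response}
Q_s'(\rho)=\eta\sum_{t<T}\E'\big[p_T\cdot J_{T-1}\cdots J_{t+1}\,p_t\big].
\end{equation}
Here
\begin{equation}\label{pt}
p_{t,j}=(-1)^{n/2+1}\frac2\pi\int_0^\Lambda\cos\theta v_{t,j}\prod_{i\ne j}\sin\theta v_{t,i}\;\frac{d\theta}\theta.
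\end{equation}
We show that~\eqref{response} is dominated by the last $cn$ steps and by one peak of the integrand in~\eqref{pt}, and that these dominant terms are positive.

\emph{Late times.} Frequencies below $n^{-1/3}$ are negligible, as in Lemma~\ref{reg}. So by Lemma~\ref{spread}(ii), the frequencies outside $[1/10,\,K^2\ell^2(1+\lambda_t)]$ contribute at most $n^{-cK^5}$ to $p_t$. Call $t$ \emph{late} if this interval is not empty. If $s=+1$, then $\lambda_T\le Cn^{2(1-\delta)/(1+\delta)}$ and no time is late, which proves the bound on $Q_{+1}$.

From now on $s=-1$. For late $t$, put
$$\ell_t=\lambda_t^{-1/2}=(1+o(1))\,\ell\,e^{\omega_{-1}(T-t)/(2n)}\le4K\ell.$$
Let $\mu=\Phi_t(3L)\in[1/3,3]$, and let
$$u_j=|v_{t,j}|/\mu,\qquad\bar u_j=\Upsilon(|g_j|/\ell_t),\qquad\text{where }\Upsilon(z)=z/\sqrt{1+z^2}.$$
Integrating~\eqref{profile} over $[0,|g_j'|]$ and over $[|g_j'|,3L]$ gives
\begin{equation}\label{u}
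\begin{aligned}
u_j&=\big(1+O(n^{-1/3})\big)\bar u_j+O(n^{1-2\sqrt K}),\\
1-u_j&=\big(1+O(n^{-1/3})\big)(1-\bar u_j)+\tO(n^{-2}).
\end{aligned}
\end{equation}

\emph{The first peak dominates.} Only $\theta\le2K^2$ matters. At least $n/4$ coordinates have $|g_j|\ge1$, and hence $1-u_j=\tO(n^{-2})$. So the integrand in~\eqref{pt} is at most $e^{-cn^{1/3}}$, unless $|\theta\mu-k\pi/2|\le n^{-1/3}$ for some odd $k=O(K^2)$. In that case, by~\eqref{u},
$$|\sin\theta v_{t,j}|\le V_{k,j}:=\min\big\{1,\ |\sin(k\pi\bar u_j/2)|+n^{-1/4}\big\}.$$
Since $V_{k,j}\ge n^{-1/4}$, peak number $k$ contributes at most $n\prod_jV_{k,j}$ to $\|p_t\|$. The variables $V_{k,1},\dots,V_{k,n}$ are independent. Substituting $|g_j|=\ell_tz$ and using dominated convergence, we get $\E V_{k,j}^2=1-\ell_t(A_k+o(1))$, where
$$A_k=\sqrt{2/\pi}\int_0^\infty\cos^2\big(k\pi\Upsilon(z)/2\big)\,dz<\infty.$$
Therefore
\begin{equation}\label{second}
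\E\prod_jV_{k,j}^2=\exp\big(-n\ell_t(A_k+o(1))\big).
\end{equation}
Substitute $u=\Upsilon(z)$ and integrate by parts. For odd $k\ge3$ the boundary terms vanish, and
$$A_k-A_1=\frac1{\sqrt{2\pi}}\int_0^1\Big(\frac{\sin\pi u}{\pi}-\frac{\sin k\pi u}{k\pi}\Big)\frac{3u\,du}{(1-u^2)^{5/2}}\ge c.$$
Indeed, the bracket is nonnegative on $[0,1]$, and it is at least $(2^{-1/2}-1/3)/\pi$ on $[1/4,3/4]$.

Let $\Gamma=e^{-n\ell A_1}=n^{-A_1K^4}$ and $\theta_*=\pi/(2\mu)$. Let $\mathcal G$ be the event that $g$ is typical and $\min_j|g_j|\ge n^{-\sqrt K}$. Let $c_2$ be a small absolute constant. If $T-t\le c_2n$ and $\mathcal G$ holds, define $p_t^*$ by restricting the integral in~\eqref{pt} to $[\theta_*/2,3\theta_*/2]$. Otherwise let $p_t^*=0$. We claim that for all $t\le T$,
\begin{equation}\label{reduce}
\E'\|p_t\|^2\le n^C\Gamma,\qquad\E'\|p_t-p_t^*\|^2\le n^{C-\sqrt K}\Gamma.
\end{equation}
The first bound follows from~\eqref{second}. If $k\ge3$ or $T-t>c_2n$, then~\eqref{second} is at most $n^{-cK^4}\Gamma$. By independence, restricting~\eqref{second} to the event that some $|g_j|<n^{-\sqrt K}$ multiplies it by at most $2n^{1-\sqrt K}$. This proves the second bound.

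By~\eqref{reduce}, Lemma~\ref{flat} and the Cauchy--Schwarz inequality, replacing every $p_t$ by $p_t^*$ changes~\eqref{response} by at most $n^{C-\sqrt K/2}\Gamma$.

\emph{The direction of the first peak.} Assume $\mathcal G$ and $T-t\le c_2n$. Then $v_{t,j}$ has the sign of $g_j$. So, with a sign $\pm$ that depends only on $g$,
$$p_{t,j}^*=\pm S_t\sign(g_j)\,\E_\theta\cot(\theta|v_{t,j}|),\qquad S_t=\frac2\pi\int_{\theta_*/2}^{3\theta_*/2}\prod_i\sin(\theta|v_{t,i}|)\,\frac{d\theta}\theta.$$
Here $\theta$ is random, with density proportional to the positive integrand of $S_t$. The logarithm of this density has first derivative $O(n)$ and second derivative at most $-cn$. At $\theta_*$ its first derivative is $O(1+\sum_j(1-u_j))$. This is $\tO(1)$, by~\eqref{u}, property (c) and the bound $1-\Upsilon(z)\le\min\{1,z^{-2}\}$. It follows that
\begin{equation}\label{peak}
\E_\theta|\theta-\theta_*|=O(n^{-1/2}),\qquad S_t\ge\frac cn\prod_j\sin(\pi u_j/2).
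\end{equation}
Let $q_{t,j}=\cot(\pi u_j/2)$. We have $|\cot(\theta|v_{t,j}|)-q_{t,j}|\le C|\theta-\theta_*|(1+q_{t,j})$. We also have $\|q_t\|^2\ge D(\theta_*,v_t)\ge cKL$. So the vector $\E_\theta\cot(\theta|v_t|)$ is within $o(\|q_t\|)$ of $q_t$.

Next, $\ell_t/\ell_T=1+O(c_2)$. So $\bar u_j$ and $1-\bar u_j$ change by factors $1+O(c_2)$ between times $t$ and $T$. The function $\cot(\pi u/2)$ equals $(1-u)/u$ times a smooth positive function on $[0,1]$. Hence~\eqref{u} gives $\|q_t-q_T\|=O(c_2)\|q_T\|$. Moreover, $\|v_k\|_\infty\le3$ at late times, so Lemma~\ref{flat} gives $\|J_{T-1}\cdots J_{t+1}-I\|\le2\delta+O(c_2)$. For small enough $c_2$, we conclude that
$$p_T^*\cdot J_{T-1}\cdots J_{t+1}\,p_t^*\ge\tfrac12\|p_T^*\|\,\|p_t^*\|\ge S_TS_t.$$

All these terms are nonnegative, and we keep only $t=T-1$. By~\eqref{u} and~\eqref{peak}, on $\mathcal G$,
$$S_TS_{T-1}\ge\frac c{n^2}\prod_j\sin\big(\pi\Upsilon(|g_j|/\ell)/2\big)^{2+o(1)},$$
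where the $o(1)$ is deterministic. As in~\eqref{second}, the expectation of this product on the event $\min_j|g_j|\ge n^{-\sqrt K}$ is $\Gamma n^{o(1)}$. Removing the atypical $g$ costs at most $n^{-cK^5}$. Altogether,
$$Q_{-1}'(\rho)\ge n^{-3}\Gamma-n^{C-\sqrt K/2}\Gamma\ge n^{-4}\Gamma.\qedhere$$
\end{proof}

\subsection{Stability}

It remains to show that SGD follows the exact orbits. The true gradient is discontinuous, so a direct comparison would let errors grow at every step. We instead use the noise of each batch to absorb the error of the previous step.

Fix $a=\pm1$, and take $s=-a$ and $\rho=a$. Given vectors $\xi_t\in\R^n$, define
\begin{equation}\label{chain}
v_0=g,\qquad v_{t+1}=\Psi_t(v_t)+\frac\eta{\sqrt B}\big(4I-G_t(v_t)G_t(v_t)^\top\big)^{1/2}\xi_t.
\end{equation}
If all $\|\xi_t\|\le n$, this is an orbit. Call $v$ \emph{generic} if $D(\theta,v)\ge n^{1/8}$ for all $\theta\in[\Lambda,n^L]$. The following lemma is proved in Appendix~\ref{app}.

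\begin{lemma}\label{generic}
Fix $\xi_0,\dots,\xi_{T-1}$ of norm at most $n$. With probability at least $1-n^{-cK^5}$, a standard Gaussian $g$ is typical and all of $v_0,\dots,v_T$ are generic.
\end{lemma}

We use two classical facts. Esseen's inequality~\cite{Esseen} states that every real random variable $S$ satisfies
$$\Pr(|S|\le\eps)\le C\eps\int_0^{1/\eps}|\E e^{i\theta S}|\,d\theta.$$
Yurinskii's coupling~\cite[Chapter 10]{Pollard} concerns a sum $S$ of independent centered vectors $Y_i\in\R^n$. It states that for every $\eps>0$, the sum can be coupled with a centered Gaussian vector $S'$ of the same covariance so that
$$\Pr(\|S-S'\|>3\eps)\le C\varrho\,(1+|\ln\varrho|/n),\qquad\text{where }\varrho=n\eps^{-3}\sum_i\E\|Y_i\|^3.$$

\begin{lemma}\label{stable}
There are numbers $\tau,\gamma$ of absolute value at most $n^4$, with $\gamma\ge n^{-CK^4}$, such that with probability at least $1-n^{-2}$ the forced process satisfies
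$$|H_T(x)-\tau-\gamma\chi(x)|\le n^{-cK^5}\qquad\text{for all }x\in X.$$
\end{lemma}

\begin{proof}
\emph{Gradients near a generic point.} Let $\eps=B^{-5/8}$ and $\Theta=n^L$. Let $v$ be generic and $\|w-v\|\le\eps$. By Esseen's inequality and~\eqref{prod},
$$\Pr(|v\cdot x|\le\sqrt n\,\eps)\le n^C\eps.$$
Outside this event, $w\cdot x\ne0$ and $|\sign(w\cdot x)-\sign_\Theta(v\cdot x)|\le\eps$. By~\eqref{prod} again, the frequencies in $[\Lambda,\Theta]$ contribute at most $n^Ce^{-n^{1/8}/2}$ to $\E[\sign_\Theta(v\cdot x)x\mid\chi(x)=y_t]$. So the vector $Y$ in~\eqref{moments} satisfies
\begin{equation}\label{close}
\|\E Y-G_t(v)\|\le n^C\eps,\qquad\big\|\mathrm{Cov}(Y)-\big(4I-G_t(v)G_t(v)^\top\big)\big\|\le n^C\eps.
\end{equation}

\emph{One neuron.} Consider a neuron $(a_t,w_t)$ of the forced process that starts at $(a,g)$, with $\|g\|\le n$. By Lemma~\ref{forced}, $|a_t-a|\le\eps$. We couple it step by step with the chain~\eqref{chain}, driven by standard Gaussian vectors $\xi_t$.

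Condition on the past, and suppose that $v_t$ is generic and $\|w_t-v_t\|\le\eps$. By Yurinskii's coupling, $w_{t+1}$ is within $\eps$ of a Gaussian vector with the same mean and covariance, except with probability $n^CB^{-1/8}$. Multiply this Gaussian vector and $v_{t+1}$ by $\sqrt B/\eta$. By~\eqref{close}, the two resulting Gaussians have covariances that are at least $I$ and differ by at most $n^C\eps$. Their means differ by at most $n^C\eps\sqrt B$. Their total variation distance is thus at most $n^CB^{-1/8}$. So we can arrange that $\|w_{t+1}-v_{t+1}\|\le\eps$, except with probability $n^CB^{-1/8}$. If the supposition fails, we continue the two processes independently.

Given the past, $\xi_t$ is always standard Gaussian. So the $\xi_t$ are independent of each other and of $g$, and Lemma~\ref{generic} applies. Hence, except with probability $n^{-cK^5}$, the vector $g$ is typical, all $\|\xi_t\|\le n$, and $\|w_T-v_T\|\le\eps$.

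On this event, let $\bar v_t$ be the exact orbit from $g$, let $J_t$ be its Jacobians, and let $e_t=v_t-\bar v_t$. Then
$$\|e_{t+1}-J_te_t\|\le n^C\big(\|e_t\|^2+B^{-1/2}\big).$$
The last bound of Lemma~\ref{flat} and induction give $\|e_t\|\le n^CB^{-1/2}$. Since $\|w_T\|$ and $\|\bar v_T\|$ are at most $n^3$ whenever $\|g\|\le n$,
\begin{equation}\label{one}
\E\big[\|w_T-\bar v_T\|\cdot\1_{\|g\|\le n}\big]\le n^{-cK^5}.
\end{equation}

\emph{The whole layer.} Apply Markov's inequality to the average of~\eqref{one} over the neurons. Except with probability $n^{-3}$, the function $H_T$ is uniformly within $n^{-cK^5}$ of
$$\frac1m\sum_ia_{i,0}\ReLU(\bar v_{i,T}\cdot x).$$
These summands are i.i.d. They are bounded by $\sqrt n(\|g_i\|+2\eta T)$, and so are sub-Gaussian with parameter $n^C$. By a union bound over $X$, except with probability $e^{-n}$ their average is uniformly within $n^C/\sqrt m$ of $\E[a\ReLU(\bar v_T\cdot x)]$.

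The maps $\Psi_t$ commute with flipping two coordinates. So by Lemma~\ref{sym}, this expectation equals $\tau+\gamma\chi(x)$, and $|\tau|,|\gamma|\le n^4$. For generic $v$, inequality~\eqref{prod} gives $\big|\E_x[\chi(x)|v\cdot x|]-P(v)\big|\le C/\Theta$. Now apply Lemma~\ref{generic} with $\xi_t=0$, and then Lemma~\ref{margin}:
$$\gamma=\frac14\sum_{a=\pm1}a\,Q_{-a}(a)\pm n^{-cK^5}=\frac{Q_{-1}(1)+Q_{+1}(1)}4\pm n^{-cK^5}\ge n^{-CK^4}.\qedhere$$
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume the events of Lemmas~\ref{forced} and~\ref{stable}. Assume also that in each batch between times $T$ and $T^*$, at least a third of the labels are $-1$. All of this holds with probability at least $1-1/n$. Since $K$ is large, the choice of $\beta$ gives
$$\sigma\gamma\ge10\beta,\qquad\sigma|H_T(x)-\tau-\gamma\chi(x)|\le\beta/6.$$

Let $z_t=b_t+\sigma(\tau-\gamma)$, so that $z_T=(1+o(1))/m$. We prove by induction that for $t\ge T$ the sequence $z_t$ does not increase, that $z_t\ge-3\beta$, and that
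\begin{equation}\label{final}
\big|N_t(x)-z_t-\sigma\gamma(1+\chi(x))\big|\le\beta/3\qquad\text{for all }x\in X.
\end{equation}

Suppose that this holds up to time $t$. If $\chi(x)=1$, then $N_t(x)>\beta$. So only examples with label $-1$ can be active, and $z_{t+1}=z_t-h_2f_t$, where $f_t$ is the active fraction of the batch. If $f_t>0$, then $z_t>-4\beta/3$ by~\eqref{final}. Hence $z_{t+1}\ge-3\beta$, and consequently
$$\sum_{k=T}^th_2f_k=z_T-z_{t+1}\le2/m.$$
By~\eqref{sgd}, since time $T$ each $w_i$ has therefore moved by at most $4\sqrt{n/m}$, and each $a_i$ by at most $1/m$. So $\sigma H$ has changed by at most $\sigma n^C/\sqrt m\le\beta/6$ at every point. This proves~\eqref{final} at time $t+1$.

While $z_t>-\beta/2$, every example with label $-1$ is active, so before time $T^*$ each such step decreases $z_t$ by at least $\beta/3$. Therefore $z_t\le-\beta/2$ for all $t\ge T^*$. By~\eqref{final}, at these times $N_t(x)<0$ when $\chi(x)=-1$, and $N_t(x)>0$ when $\chi(x)=1$.
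\end{proof}

\begin{remark}
All the feature learning happens at a constant step size. Already at time $T=O(n\log n)$, the network gives every input with label $1$ a larger value than every input with label $-1$.
\end{remark}

\begin{remark}
The proof uses the hinge in an essential way. Under the linear loss every example is always active. The term $\nabla F$ then disappears from the expected update, and nothing flattens the weights. This is the situation in the lower bounds of~\cite{ACHK,SS} for networks.
\end{remark}

\section{Conclusion}

A Gaussian initialization does not prevent SGD from learning parity with polynomially many samples and steps. The equal magnitudes that were built into the initializations of~\cite{NY,AB,ACHK} can be produced by training itself, from the fourth moments of the inputs. In particular, an exponentially small gradient signal at initialization does not imply that a target is hard to learn.

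Several questions remain open. The first is whether Theorem~\ref{main} holds with trained hidden biases or with batches of size one. Our proof covers neither, and a lower bound may still hold in those settings. The second is whether the polynomials can be made small enough for the effect to be visible in experiments. The third is whether a single step size suffices.

\appendix

\section{High Frequencies}\label{app}

\begin{proof}[Proof of Lemma~\ref{generic}]
Fix $t\le T$. For typical $g$, Lemmas~\ref{spread} and~\ref{flat} cover the range $\Lambda\le\theta\le(1+\lambda_t)\Lambda$. For larger $\theta$ we bound the density of $v_t$. We use the notation of the proof of Lemma~\ref{flat}. The last term in~\eqref{chain} is a smooth function of $v_t$, whose norm and Lipschitz constant are at most $n^CB^{-1/2}$.

First, the map $g\mapsto v_t$ is injective on typical vectors. Suppose that two points $v,v'$ reached at time $k$ have the same successor. By Lemma~\ref{reg}, the successor of $v$ is $v+s_k\delta\sqrt n\,\hat v+\tO(n^{-1/2})$, and similarly for $v'$. Since $\delta\sqrt n\,\|\hat v-\hat v'\|\le4\delta\|v-v'\|$, we get $\|v-v'\|=\tO(n^{-1/2})$. By Lemma~\ref{spread}, the segment from $v$ to $v'$ consists of regular points. By Lemma~\ref{reg}, the Jacobian of the step is within $1/2$ of the identity along this segment. So $v=v'$.

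Second, by~\eqref{jac}, the Jacobian determinant of step $k$ is
$$\big(1+\tO(1/n)\big)(1+d_k)^{-1}\prod_j\phi_k'(v_{k,j}).$$
We have $v_{k,j}=\Phi_k(g_j)+O(n^{1-2\sqrt K})$ and $Z_t\le n$. Multiplying over $k<t$ and using~\eqref{phi}, the determinant of $g\mapsto v_t$ is at least $e^{-n}\prod_j\Phi_t'(g_j)$.

Let $\Delta=L^{-3}/(1+\lambda_t)$, and let $\mu'$ be $\Phi_t(3L)$ rounded up to a multiple of $\Delta$. There are at most $n^3$ possible values of $\mu'$, all at most $10L$. By~\eqref{profile}, $\Phi_t'$ is decreasing on $[0,3L]$ up to a factor $1+o(1)$, and its integral over $[2L,3L]$ is at least $\Delta$. Hence
$$\Delta\le\mu'-|v_{t,j}|\le8L\,\Phi_t'(g_j).$$
The Gaussian density is at most $1$. By change of variables, the law of $v_t$, restricted to typical $g$, has density at $w$ at most
$$e^n\sum_{\mu'}\prod_j\frac{8L\cdot\1_{|w_j|\le\mu'-\Delta}}{\mu'-|w_j|}.$$

Let $\theta\ge(1+\lambda_t)\Lambda$. The function $f(z)=\exp\big(-\sqrt n\dist(\theta z,\frac\pi2\Z)^2\big)$ has period at most $\Delta$ and mean $O(n^{-1/4})$. Splitting the range of $\mu'-|z|$ into $O(L)$ dyadic intervals gives
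$$\int_{|z|\le\mu'-\Delta}\frac{f(z)\,dz}{\mu'-|z|}=O(Ln^{-1/4}).$$
Since $\prod_jf(w_j)=e^{-\sqrt nD(\theta,w)}$, Markov's inequality yields
$$\Pr\big(g\text{ is typical and }D(\theta,v_t)\le\sqrt n\big)\le e^{2n}n^3\big(CL^2n^{-1/4}\big)^n\le n^{-n/5}.$$
Take a union bound over $t\le T$ and over a grid of spacing $1/n$ in $[(1+\lambda_t)\Lambda,n^L]$. The function $\sqrt{D(\cdot,v_t)}$ is $\|v_t\|$-Lipschitz, so $D(\theta,v_t)\ge n^{1/8}$ also holds between the grid points.
\end{proof}

\end{document}
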